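# The price of reinsurance layers when insurer and reinsurer have different priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much is lost in the optimal reinsurance problem if the contract must be bang-bang with at most $n$ layers. Claims are bounded. Insurer and reinsurer consider all priors whose densities with respect to a reference measure lie below functions $R$ and $\tilde R$, respectively. The price $\Gamma_n$ of $n$ layers is the largest possible loss when the risk function and the premium are robust extensions of law-invariant convex risk measures.

We obtain three results. Firstly, if $R=\tilde R$, we compute $\Gamma_n$ exactly for every $n$ and every reference measure. Under a growth condition on the hazard rate, $n^2\Gamma_n$ has an explicit limit. Secondly, suppose that the reference measure has a density bounded above and away from zero, that $R$ and $\tilde R$ are bounded, and that the lower bound on the marginal retention stays away from one. If $\tilde R/R$ is Hölder continuous of order $\gamma\in(0,1]$, then
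$$c\,n^{-1-1/\gamma}\le\Gamma_n\le C\,n^{-1-\gamma}.$$
Thirdly, neither exponent can be improved. In the same setting, if $\tilde R/R$ is a shifted and rescaled fractional Brownian path of Hurst index $\gamma$, then $\Gamma_n=n^{-1-1/\gamma+o(1)}$ almost surely. Thus irregular disagreement can make layering cheaper than agreement, and every exponent in $[1,\infty)$ occurs.

**Key words.** Optimal Reinsurance, Sets of Priors, Bang-Bang Contract, Number of Layers, Fractional Brownian Motion.

**A.M.S. classification.** 91G05, 41A25, 60G22. **JEL classification.** G22.

## 1. Introduction

The optimal contracts of Borch (1960) and Arrow (1963) consist of one layer. With distortion risk measures there is still a layered optimal contract, whose layers are determined by the crossings of two curves (Ludkovski and Young, 2009, Cui et al., 2013, Assa, 2015). This remains so under different beliefs (Boonen, 2016). With more general risk measures, the optimum may share the risk proportionally.

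Balbás et al. (2015) allow insurer and reinsurer to be ambiguous to different degrees, described by two bounds $R$ and $\tilde R$ on the densities of their priors. They use the Krein–Milman Theorem to argue that the optimum can be approached by bang-bang contracts. Such an argument does not say how often these contracts switch, whereas an actual treaty has only a few layers.

Our first objective is to measure the loss $\Gamma_n$ caused by allowing only $n$ layers, in the worst case over the risk attitudes of both parties. Our second objective is to find out whether the difference between $R$ and $\tilde R$ matters. It does, and in both directions. For regular claim distributions, identical sets of priors give the order $n^{-2}$. Different sets of priors can give any exponent $p\ge1$ in place of $2$.

Several earlier results are close to these questions. Payandeh Najafabadi and Panahi Bazaz (2018) fit multi-layer contracts numerically to a proportional one. Bernard et al. (2026) prove the convergence of a grid discretization in which each layer may be shared. In control theory, Sager et al. (2012) and Sager and Zeile (2021) bound the error of rounding a control to a binary one with few switches, and their estimates yield $\Gamma_n=O(1/n)$. Wilson (1989) finds a loss of order $n^{-2}$ for rationing with $n$ priority classes. We know of no earlier computation of $\Gamma_n$, or study of its dependence on the priors.

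Section 2 states the problem. Section 3 treats identical sets of priors, where Theorem 2 gives the exact price and Theorem 3 its asymptotic value. Section 4 treats different sets of priors and proves the two-sided estimate of Theorem 6. Section 5 shows that both of its exponents are sharp. Its main result, and that of the paper, is Theorem 9 on fractional Brownian ratios. Section 6 concludes.

Two techniques are borrowed. Section 3 uses equioscillation and the counting of sign changes, as in the theory of perfect splines (de Boor, 1974, Pinkus, 1978). The recursion over scales in Lemma 8 adapts an idea that Angel et al. (2017, 2018) use for monotone and bounded-variation restrictions of random paths. Here it is applied to the integral of the path.

## 2. The layered reinsurance problem

### 2.1. The sets of priors

Total claims take values in $[0,M]$, which carries a reference probability $\mathbb P_0$. A *spread* is a function $R\in L^2(\mathbb P_0)$ with $R\ge1$. As in Balbás et al. (2015), the priors of the insurer are the probabilities $p\ll\mathbb P_0$ with $dp/d\mathbb P_0\le R$. Put
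$$U(t)=\int_{(t,M]}R\,d\mathbb P_0,\qquad S(t)=\min\{1,U(t)\}.$$
The survival function of every prior is at most $S$. Moreover, $S$ is the survival function of a prior $P$, obtained by keeping the uppermost unit of mass of $R\,d\mathbb P_0$.

The reinsurer has a spread $\tilde R$, and the objects associated with it will carry a tilde.

### 2.2. The contracts

Fix a measurable $H:[0,M]\to[0,1]$, the lowest marginal retention that the reinsurer accepts. The feasible set is
$$\mathcal F=\{x\in L^2[0,M];\ H\le x\le1\}.$$
The retained risk is $Jx(t)=\int_0^tx$ and the ceded risk is $J(1-x)$. Integrals without a specified measure are Lebesgue integrals.

For $n\ge1$, let $\mathcal F_n$ consist of the contracts which equal $H$ on a union of at most $n$ intervals, called *layers*, and equal $1$ elsewhere. If $H=0$, these are the usual excess-of-loss layers.

### 2.3. The risk function and the premium principle

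A *risk measure* $\varrho$ will be a real functional of bounded losses on an atomless probability space which is law-invariant, increasing and convex, and satisfies $\varrho(Y+c)=\varrho(Y)+c$. We will use the following known property (Jouini et al., 2006, and Föllmer and Schied, 2011, Sections 2.4 and 4.5):
$$CVaR_\mu(Y)\le CVaR_\mu(Y')\ \text{ for all }\mu\in[0,1)\quad\Longrightarrow\quad\varrho(Y)\le\varrho(Y').\tag{1}$$

The robust extension $\varrho_R(y)$ is the supremum of $\varrho$ over the laws of $y$ under the priors. Since $Jx$ is non-decreasing, $\varrho_R(Jx)$ is attained at the prior $P$.

A continuous, concave, non-decreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$ defines a coherent *distortion* risk measure. For it, $\varrho_R(Jx)=\int_0^Mg(S)\,x$ (Assa, 2015). In particular, if
$$Kv(r)=\int_0^M\min\{1,rS(t)\}\,v(t)\,dt,\qquad r\ge1,$$
then $Kx(r)$ is the robust $CVaR$ of $Jx$ at level $1-1/r$. We extend $Kv$ to $[1,\infty]$ by continuity.

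### 2.4. The price of $n$ layers

Given two risk measures $\varrho$ and $\pi$, consider
$$\Phi(x)=\varrho_R(Jx)+\pi_{\tilde R}(J(1-x)),\qquad V=\inf_{\mathcal F}\Phi,\qquad V_n=\inf_{\mathcal F_n}\Phi.$$
Up to a positive factor, Problem (25) of Balbás et al. (2015) has this form when its risk function and its premium are robust extensions of law-invariant coherent measures. Its robust expectation term can be absorbed into $\varrho$, because both are attained at $P$.

**Definition 1.** The *price of $n$ layers* is $\Gamma_n=\sup_{\varrho,\pi}(V_n-V)$.

Thus $\Gamma_n$ depends only on $\mathbb P_0$, $R$, $\tilde R$ and $H$. The worst pair $(\varrho,\pi)$ may depend on $n$.

**Lemma 1.** *For $x,x'\in\mathcal F$,*
$$\Phi(x')-\Phi(x)\le\max_rK(x'-x)(r)-\min_r\tilde K(x'-x)(r).$$

*Proof.* Let $c=\max K(x'-x)$. Under $P$, each $CVaR$ of $Jx'$ is at most that of $Jx+c$. Hence (1) gives $\varrho_R(Jx')\le\varrho_R(Jx)+c$. The same argument applies to the ceded risks, with $c=\max\tilde K(x-x')$. □

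## 3. Identical degrees of uncertainty

In this section $R=\tilde R$. The right-hand side in Lemma 1 is then the oscillation $\operatorname{osc}K(x'-x)$.

Let $q(r)=\min\{t\ge0;\ S(t)\le1/r\}$, and let $\nu$ be the image under $q$ of the Lebesgue measure on $[1,\infty)$. Thus $\nu[0,t]=1/S(t)-1$. With oriented inner integrals, define
$$D_1(t)=\int\Big(\int_\xi^tS(1-H)\Big)^+d\nu(\xi),$$
$$D(s,t)=\int\Big(\min\Big\{\int_s^\xi S(1-H),\ \int_\xi^tS(1-H)\Big\}\Big)^+d\nu(\xi).$$

**Theorem 2.** *Suppose that $R=\tilde R$. For every $n$ there are points $0\le s_1\le\dots\le s_{2n+1}=M$ with*
$$D_1(s_1)=D(s_1,s_2)=\dots=D(s_{2n},s_{2n+1}),\tag{2}$$
*and this common value equals $\Gamma_n$. It is attained in a problem having an optimal contract with at most $n+1$ layers.*

*Proof.* (i) *Increments of $K$.* Put $E_v(\xi)=\int_\xi^MSv$. Since $\{t;\ rS(t)\le1\}=[q(r),M]$, Fubini's Theorem gives
$$Kv(r')-Kv(r)=\int_r^{r'}E_v(q(w))\,dw.\tag{3}$$
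Taking $v=1$ shows that $\xi\mapsto\int_\xi^MS$ is $\nu$-integrable.

(ii) *Equalizing partitions.* Let $a,b:[0,M]\to[0,1]$ be measurable, and let $0=s_0\le\dots\le s_{2n+1}=M$. Set $T_1(\xi)=(\int_\xi^{s_1}Sb)^+$. For odd $i\ge3$, set
$$T_i(\xi)=\Big(\min\Big\{\int_{s_{i-1}}^\xi Sa,\ \int_\xi^{s_i}Sb\Big\}\Big)^+.$$
For even $i$, use the same formula with $a$ and $b$ exchanged. Let $d_i=\int T_i\,d\nu$.

By dominated convergence, $d_i$ is continuous on the simplex of cell lengths. It vanishes if $s_{i-1}=s_i$. Hence the closed sets $\{d_i=\max_jd_j\}$ satisfy the hypothesis of the Knaster–Kuratowski–Mazurkiewicz Lemma, and some partition makes all the $d_i$ equal.

Given two partitions $(s_i)$ and $(s_i')$, the first index $i\ge1$ with $s_i\le s_i'$ satisfies $[s_{i-1},s_i]\subset[s'_{i-1},s'_i]$. Moreover, $d_i$ increases with its cell and with $a$ and $b$. Therefore the common value $\delta(a,b)$ does not depend on the equalizing partition, and it increases with $a$ and $b$. The value in (2) is $\delta^*=\delta(1-H,1-H)$.

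(iii) *$\Gamma_n\le\delta^*$.* Given $x\in\mathcal F$, take an equalizing partition for $a=x-H$ and $b=1-x$. Define $\hat x=1$ on the first cell. On an even cell, let $\hat x$ equal first $1$ and then $H$. On the remaining odd cells, let it equal first $H$ and then $1$. In each cell after the first, choose the switching point so that $S(\hat x-x)$ has integral zero over the cell.

The two parts where $\hat x=H$ in cells $2j$ and $2j+1$ form one layer, so $\hat x\in\mathcal F_n$. By construction,
$$E_{\hat x-x}=\sum_i(-1)^{i-1}T_i.$$
By (3), $K(\hat x-x)$ is monotone on $2n+1$ consecutive intervals covering $[1,\infty]$, with increments $(-1)^{i-1}\delta(a,b)$. Its oscillation is therefore $\delta(a,b)\le\delta^*$. Lemma 1 gives $V_n\le\Phi(x)+\delta^*$.

(iv) *$\Gamma_n\ge\delta^*$.* Apply (iii) to $\bar x=(1+H)/2$, and put $x^\dagger=1+H-\hat x\in\mathcal F_{n+1}$. Since $\hat x-x^\dagger=2(\hat x-\bar x)$, the increments of $K(\hat x-x^\dagger)$ are $(-1)^{i-1}\delta^*$. Consider the risk measures
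$$\varrho(Y)=\sup_{r\ge1}\{CVaR_{1-1/r}(Y)-Kx^\dagger(r)\},$$
$$\pi(Y)=\sup_{r\ge1}\{CVaR_{1-1/r}(Y)-K(1-x^\dagger)(r)\}.$$
These are adjusted Expected Shortfalls in the sense of Burzoni et al. (2022). They give $\Phi(x)=\operatorname{osc}K(x-x^\dagger)$, so $x^\dagger$ is optimal and $V=0$.

Suppose that some $x\in\mathcal F_n$ has $\Phi(x)<\delta^*$, and put $v=\hat x-x$. Then $Kv$ has $2n+1$ consecutive increments with the strict signs $+,-,\dots,+$. By (3), $E_v$ takes these signs at $2n+1$ increasing points. Since $E_v(M)=0$, the function $v$ also takes these signs at $2n+1$ increasing points.

Now $v\ge0$ on the layers of $x$ and $v\le0$ elsewhere. Two of the $n+1$ positive points must lie in the same layer, with a negative point between them. This is a contradiction, so $V_n\ge\delta^*$. □

**Theorem 3.** *Suppose that $R=\tilde R$, that $S$ is positive and locally absolutely continuous on $[0,M)$, and that the hazard rate $h=-S'/S$ satisfies $h(t)\le C/(M-t)$. Then*
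$$\lim_{n\to\infty}n^2\,\Gamma_n=\frac1{16}\Big(\int_0^M\sqrt{(1-H(t))\,h(t)}\,dt\Big)^2.$$

*Proof.* On $(0,M)$ the measure $\nu$ has density $h/S$. Hence
$$D(s,t)\le\int_s^t(t-\xi)h(\xi)\,d\xi\le C\,\frac{(t-s)^2}{M-s}.\tag{4}$$
One of the last $2n$ cells in (2) has length at most $M/(2n)$, so $\Gamma_n\to0$.

Let $\chi_n$ vanish on the first cell and equal $\sqrt{D(s,t)}/(t-s)$ on every other non-degenerate cell $[s,t]$. Then $\int\chi_n=2n\sqrt{\Gamma_n}$, and (4) gives $\chi_n(\xi)\le\sqrt{C/(M-\xi)}$.

Let $\xi\in(0,M)$ be a Lebesgue point of $S(1-H)$ and of $h/S$. As an interval $[s,t]\ni\xi$ shrinks,
$$\frac{D(s,t)}{(t-s)^2}\longrightarrow\lambda(\xi):=\frac{(1-H(\xi))\,h(\xi)}4.$$
On every cell, including the first, $D\le\Gamma_n\to0$. If $\lambda(\xi)>0$, the monotonicity of $D$ forces the cell containing $\xi$ to shrink. It is then eventually not the first cell, and $\chi_n(\xi)\to\sqrt{\lambda(\xi)}$. If $\lambda(\xi)=0$, then $\chi_n(\xi)\to0$ whether or not the cell shrinks.

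Dominated convergence gives $2n\sqrt{\Gamma_n}\to\int\sqrt\lambda$. □

**Remark 1.** Take $R=\tilde R=1$ and $H=0$. For uniform claims, $\Gamma_n\sim M/(4n^2)$. For the censored Pareto law $S(t)=(1+t)^{-1/2}$, $t<M$, a cell of length $\tau$ in the variable $\sqrt{1+t}$ has $D=\tau^2/2$, or $D_1=\tau^2$ if it is the first one. Hence, for every $n$,
$$\Gamma_n=\Big(\frac{\sqrt{1+M}-1}{1+2\sqrt2\,n}\Big)^2.$$

## 4. Different degrees of uncertainty

From now on the spreads may differ, and we impose the following condition.

**Assumption A.** $\mathbb P_0$ has a Lebesgue density $f_0$, the functions $f_0$, $1/f_0$, $R$ and $\tilde R$ are bounded, and $\sup H<1$.

We choose the monetary unit so that $M=1$, and write
$$u=Rf_0,\qquad\ell=\tilde R/R,\qquad U(t)=\int_t^1u,\qquad\tilde U(t)=\int_t^1\ell u.$$
Both $u$ and $\ell$ are bounded above and away from zero. Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $\varrho$ or $\pi$.

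The first lemma turns a contract into layers on chosen intervals. The second gives lower bounds.

**Lemma 4.** *Let $x\in\mathcal F$, and let $I_1,\dots,I_k\subset[0,1]$ be non-overlapping intervals with $|I_j|^2\le\delta\,(1-\inf I_j)$. There is $x'\in\mathcal F$ which equals $x$ outside these intervals, equals $H$ on one subinterval of each $I_j$, equals $1$ on the rest of $I_j$, and satisfies*
$$\Phi(x')-\Phi(x)\le C\delta\Big(1+\sum_j\operatorname{osc}_{I_j}\ell\Big).$$

*Proof.* Write $v=x'-x$. In $I_j$, consider the layers $I$ with $\int_I(1-H)=\int_{I_j}(1-x)$. All of them give $\int_{I_j}v=0$.

Slide the layer from the left end of $I_j$ to the right end, using the integral of $1-H$ to its left as the parameter. Then $\int_{I_j}Uv$ varies continuously. Since $U$ decreases, this integral is non-positive at the start and non-negative at the end. We choose a layer for which it vanishes.

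Thus $Jv$ vanishes outside the intervals, $|Jv|\le|I_j|$ on $I_j$, and integration by parts gives $\int_{I_j}(Jv)\,u=0$.

Given $1\le r<\infty$, take $s$ with $\tilde U(s)=1/r$. By Fubini's Theorem,
$$\tilde Kv(r)=\frac1{\tilde U(s)}\int_s^1(Jv)\,\ell u,$$
and $\tilde U(s)\ge c(1-s)$. On an interval $I_j\subset[s,1]$ we may subtract a constant from $\ell$. Its contribution is therefore at most
$$C\,\frac{|I_j|^2}{1-s}\operatorname{osc}_{I_j}\ell\le C\delta\operatorname{osc}_{I_j}\ell$$
in absolute value. At most one interval has $s$ in its interior, and it contributes at most
$$C|I_j|\,\frac{\sup I_j-s}{1-s}\le C\,\frac{|I_j|^2}{1-\inf I_j}\le C\delta.$$
The same computation with $\ell=1$ gives $|Kv|\le C\delta$. Lemma 1 completes the proof. □

**Lemma 5.** *Let $\varrho$ and $\pi$ be given by distortions $g$ and $\tilde g$, and put $G=g(S)-\tilde g(\tilde S)$. Suppose that $G$ is alternately non-negative and non-positive on $6n$ successive non-overlapping intervals, and that the integral of $|G|$ over each of them is at least $m$. Then $V_n-V\ge(1-\sup H)\,nm$.*

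*Proof.* Here $\Phi(x)$ equals $\int Gx$ plus a constant, so
$$\Phi(x)-V=\int G^+(x-H)+\int G^-(1-x).$$
Group the intervals into $3n$ successive pairs. A contract in $\mathcal F_n$ has at most $2n$ switching points. On at least $n$ pairs it therefore equals $H$ throughout or $1$ throughout. Each such pair contributes at least $(1-\sup H)m$. □

**Theorem 6.** *Suppose that Assumption A holds and that $\ell$ is Hölder continuous of order $\gamma\in(0,1]$. Then*
$$c\,n^{-1-1/\gamma}\le\Gamma_n\le C\,n^{-1-\gamma}\qquad(n\ge1).$$
*The lower bound already holds for risk measures given by Lipschitz distortions. Under Assumption A alone, $\Gamma_n\le C/n$.*

*Proof.* (i) *Upper bounds.* Apply Lemma 4 to the $n$ intervals with endpoints $1-(j/n)^2$, $0\le j\le n$. They cover $[0,1]$, have length at most $2/n$, and admit $\delta=4/n^2$. The sum of the oscillations is at most $Cn^{1-\gamma}$, and at most $Cn$ without the Hölder condition.

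(ii) *A polygon crossing the curve $(U,\tilde U)$.* Define $\Psi$ by $\Psi(U(t))=\tilde U(t)$. Then $\Psi'=\ell\circ U^{-1}$ is Hölder continuous of order $\gamma$, with some constant $A>0$. Fix $\varepsilon_0\in(0,1]$ with $\Psi(\varepsilon_0)\le1$ and $6A\varepsilon_0^\gamma\le\min\ell$. Put
$$N=6n+1,\qquad\varepsilon=\varepsilon_0N^{-1/\gamma},$$
so that $N\varepsilon\le\varepsilon_0$.

Let $\phi$ be the piecewise linear function which equals $\Psi$ at $0$ and $N\varepsilon$ and has the intermediate vertices
$$\phi(i\varepsilon)=\Psi(i\varepsilon)+(-1)^iA\varepsilon^{1+\gamma},\qquad0<i<N.$$
Then $|\phi'-\Psi'|\le3A\varepsilon^\gamma$, and consequently
$$(-1)^i(\phi-\Psi)(p)\ge\tfrac12A\varepsilon^{1+\gamma}\quad\text{if }|p-i\varepsilon|\le\varepsilon/6,\ 0<i<N.\tag{5}$$
Moreover, $\frac12\min\ell\le\phi'\le C$, and the total variation of $\phi'$ is at most $6AN\varepsilon^\gamma\le\min\ell$. Hence the total variation of $\log\phi'$ is at most $2$.

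(iii) *The distortions.* Let $a(p)\in[-2,0]$ be the sum of the negative jumps of $\log\phi'$ in $[0,p]$. Both $a$ and $a-\log\phi'$ are non-increasing. Define
$$g(p)=\frac{\int_0^pe^a}{\int_0^{N\varepsilon}e^a}\ \text{ on }[0,N\varepsilon],\qquad\tilde g=g\circ\phi^{-1}\ \text{ on }[0,\Psi(N\varepsilon)],$$
and extend both by $1$. Since $\tilde g'\circ\phi$ is proportional to $e^a/\phi'$, both are concave Lipschitz distortions. Furthermore, $\tilde g'\ge c/(N\varepsilon)$ on $[0,\Psi(N\varepsilon)]$.

Where $U\le N\varepsilon$ we have $G=\tilde g(\phi(U))-\tilde g(\Psi(U))$. By (5), $G$ alternates in sign on $6n$ intervals of length at least $c\varepsilon$, and $|G|\ge c\varepsilon^\gamma/N$ on them. Lemma 5 gives
$$V_n-V\ge c\,\varepsilon^{1+\gamma}\ge c\,n^{-1-1/\gamma}.\qquad\square$$

**Remark 2.** For a Lipschitz ratio the two exponents coincide, and $\Gamma_n$ has exact order $n^{-2}$. Step (i) also gives $\Gamma_n\le Cn^{-2}$ whenever $\ell$ has bounded variation. No continuity of $f_0$, $R$ or $H$ is needed in either case.

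## 5. On the sharpness of the exponents

For $\gamma<1$ the two exponents of Theorem 6 lie on opposite sides of $2$. We now show that both occur. The slow rate appears in a very simple problem.

**Proposition 7.** *Let $\mathbb P_0$ be uniform, $R=1$, $H=0$ and $0\le\gamma\le1$. There is a continuous spread $\tilde R$, Hölder of order $\gamma$ if $\gamma>0$, such that $\Gamma_n=n^{-1-\gamma+o(1)}$. This rate is attained with $\varrho=CVaR_{1/2}$ and $\pi$ equal to the expectation.*

*Proof.* Divide $[3/4,1)$ into successive intervals $I_j=[a_j,a_j+\varepsilon_j)$, $j\ge1$, with $\varepsilon_j$ proportional to $1/(j\log^2(j+1))$. Put $\tilde R=2+\varphi$, where
$$\varphi(t)=\frac{(-1)^j\varepsilon_j^\gamma}{\log(j+2)}\,\sin\frac{2\pi(t-a_j)}{\varepsilon_j}\quad\text{on }I_j,$$
and $\varphi=0$ elsewhere. This spread has the stated regularity.

On $[3/4,1]$ we have $G(t)=-\int_t^1\varphi$. Hence $(-1)^jG\ge0$ on $I_j$, and
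$$\int_{I_j}|G|=\frac{\varepsilon_j^{2+\gamma}}{2\pi\log(j+2)}.$$
Lemma 5, applied to $I_1,\dots,I_{6n}$, gives $V_n-V\ge n^{-1-\gamma-o(1)}$. Theorem 6 gives the upper bound. □

The fast rate is harder, because it requires an upper bound for all pairs of risk measures. The optimality conditions will show that a suitable nearly optimal contract can switch only on a set along which the means of $\ell$ have small total variation. We first show that such sets are small if $\ell$ is irregular everywhere.

Let $B$ be a fractional Brownian motion of Hurst index $\gamma\in(0,1)$. Its paths are almost surely Hölder continuous of every order below $\gamma$. We will use its representation through a Brownian motion $W$ (Mandelbrot and Van Ness, 1968),
$$B(t)=c_\gamma\int_{-\infty}^t\big((t-w)^{\gamma-1/2}-|w|^{\gamma-1/2}\mathbf 1_{\{w<0\}}\big)\,dW(w).\tag{6}$$

For a finite set $Z=\{t_0<\dots<t_k\}\subset[0,1]$, define
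$$m_i=\frac{\int_{t_{i-1}}^{t_i}Bu}{\int_{t_{i-1}}^{t_i}u},\qquad\operatorname{turn}(Z)=\sum_{i=1}^{k-1}|m_{i+1}-m_i|.$$
Removing a point either deletes an extreme term or replaces two adjacent $m_i$ by a weighted mean. Hence it does not increase the turn. We call $Z$ *$\varepsilon$-separated* if all its gaps have length at least $\varepsilon$.

**Lemma 8.** *Let $u$ be a fixed function, bounded above and away from zero. Almost surely, for every $\theta>0$ there is $C$ such that*
$$\#Z\le C\,(1+\operatorname{turn}(Z))\,\varepsilon^{-\gamma-\theta}$$
*for every $\varepsilon\in(0,1]$ and every $\varepsilon$-separated $Z\subset[0,1]$.*

*Proof.* We may rescale $u$ so that $u\le1$. Put $\psi(t)=\int_0^tBu$. Call $L(t)=a+m\int_0^tu$ a *line* of slope $m$. Fix an integer $d\ge2$, and let $\beta=1/d^2$ and $\kappa=\beta\gamma/2$. It suffices to prove the assertion for $\theta=2/d$.

For dyadic $\tau$, say that $L$ is *$\tau$-tangent* at $t$ if
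$$|\psi(t)-L(t)|\le\tau^{1+\gamma-\kappa},\qquad|B(t)-m|\le\tau^{\gamma-\kappa}.\tag{7}$$

(i) *Almost surely, for all small dyadic $\tau$, no line is $\tau$-tangent at more than $C\tau^{-\beta}$ points of $\tau\mathbb Z\cap[0,1]$.*

Let $0\le s<t\le1$. By (6), conditionally on $W$ up to time $s$, the vector $(B(t),\psi(t))$ is Gaussian. Its covariance is $c_\gamma^2$ times the Gram matrix in $L^2(s,t)$ of
$$k_1(w)=(t-w)^{\gamma-1/2},\qquad k_2(w)=\int_w^t(\xi-w)^{\gamma-1/2}u(\xi)\,d\xi.$$
The quotient $z=k_2/k_1$ satisfies $c_1(t-w)\le z(w)\le c_2(t-w)$ for fixed $0<c_1\le c_2$. The Gram determinant equals
$$\frac12\iint k_1(w)^2\,k_1(w')^2\,(z(w')-z(w))^2\,dw\,dw'.$$
Restricting to $t-w'\ge(t-s)/2$ and $t-w\le c_1(t-s)/(4c_2)$ shows that it is at least $c(t-s)^{2+4\gamma}$. The conditional density is therefore at most $C(t-s)^{-1-2\gamma}$.

Fix a line, and let $A_t$ be the event that (7) holds with doubled right-hand sides. If $t-s=i\tau$, the conditional probability of $A_t$ is at most $C\tau^{-2\kappa}i^{-1-2\gamma}$. The sum of these bounds over $i\ge\tau^{-\beta}$ is at most $C\tau^{\beta\gamma}$.

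There are at most $9\tau^{-6}$ lines with $a,m\in\tau^2\mathbb Z\cap[-1/\tau,1/\tau]$. Consider the event that, for one of these lines, $A_t$ holds at $k+1$ grid points whose gaps are at least $\tau^{1-\beta}$. By successive conditioning, its probability is at most
$$18\,\tau^{-7}\,(C\tau^{\beta\gamma})^k.$$
Fix $k\ge8/(\beta\gamma)$. By the Borel–Cantelli Lemma, almost surely this event fails for all small dyadic $\tau$.

A line which is $\tau$-tangent somewhere has coefficients bounded by $2\max|B|+2$. For small $\tau$ it can be rounded to one of the lines above, at the cost of doubling the bounds in (7). Hence it is $\tau$-tangent at no more than $k\lceil\tau^{-\beta}\rceil$ grid points.

From here on we fix a path, and constants may depend on it.

(ii) *If $Z$ is $\varepsilon$-separated and $|\psi-L|\le\varepsilon^{1+\gamma}$ on $Z$ for some line $L$, then $\#Z\le C\varepsilon^{-\beta}$.*

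Consider a gap $[t_{i-1},t_i)$ with length in $[\tau,2\tau)$, where $\tau$ is dyadic. Then $\varepsilon<2\tau$, so $|m_i-m|\le C\tau^\gamma$. Hölder continuity gives $|B-m_i|\le C\tau^{\gamma-\kappa/2}$ on the gap. Since $(\psi-L)'=(B-m)u$, it follows that
$$|B-m|\le C\tau^{\gamma-\kappa/2},\qquad|\psi-L|\le C\tau^{1+\gamma-\kappa/2}$$
on the gap.

If $\tau$ is below some threshold $\tau_0$, the line is therefore $\tau$-tangent throughout the gap, which contains a point of $\tau\mathbb Z$. By (i) there are at most $C\tau^{-\beta}$ such gaps. At most $1/\tau_0$ gaps have $\tau\ge\tau_0$. Summing over dyadic $\tau>\varepsilon/2$ proves (ii).

(iii) *Recursion over scales.* Let $Z$ be any $\varepsilon$-separated set, and put $T=\operatorname{turn}(Z)$ and $b=\varepsilon^{-1/d}$. For $0\le j\le d$, let $Z_j$ be a largest $b^{-j}$-separated subset of $Z$, and let $N_j=\#Z_j$. Thus $N_0\le2$ and $N_d=\#Z$.

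For $j\ge1$, split $Z_j$ from left to right into groups of consecutive points. Make each group as long as possible, subject to having diameter less than $b^{1-j}$ and turn at most $\sigma=b^{-1-j\gamma}$.

Consider the groups stopped by the diameter condition, together with the last group. Their first points are $b^{1-j}$-separated, so there are at most $N_{j-1}$ of them. Each remaining group, with the next point added, has turn greater than $\sigma$. These turns use disjoint terms of $\operatorname{turn}(Z_j)\le T$, so there are at most $T/\sigma$ such groups.

In a group with at least two points, let $L$ agree with $\psi$ at the first two. Then $|\psi-L|\le\sigma b^{1-j}=b^{-j(1+\gamma)}$ on the group. By (ii), the group has at most $C\varepsilon^{-\beta}$ points. Therefore
$$N_j\le C\varepsilon^{-\beta}\big(N_{j-1}+T\,b\,\varepsilon^{-\gamma}\big).$$
Iterating $d$ times gives $N_d\le C(1+T)\,\varepsilon^{-d\beta}\,b\,\varepsilon^{-\gamma}=C(1+T)\,\varepsilon^{-\gamma-2/d}$. □

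**Remark 3.** For $u=1$, one set of bounded turn is the set where $\psi$ touches its convex minorant. That such contact sets have dimension $\gamma$ is known from the study of the Burgers equation (Sinai, 1992, for $\gamma=1/2$, and Molchan, 2017). We need a bound for all sets simultaneously, because the risk measures are chosen after the path.

**Theorem 9.** *Fix $\mathbb P_0$, $R$ and $H$ as in Assumption A, and let $B$ be a fractional Brownian motion of Hurst index $\gamma\in(0,1)$. Almost surely, for all constants $\alpha_0$ and $\alpha_1\ne0$ such that $\tilde R=(\alpha_0+\alpha_1B)R\ge1$,*
$$\Gamma_n=n^{-1-1/\gamma+o(1)}.$$

*Proof.* The lower bound follows from Theorem 6, applied with every Hölder order below $\gamma$.

For the upper bound, fix a path satisfying Lemma 8, a small $\theta>0$ and a pair $(\varrho,\pi)$. Let $[0,t_*]$ be the interval on which $S=\tilde S=1$. Let $\delta=2^{-k}$ be small enough that $t_*<1-\delta$.

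(i) *Optimality conditions.* Risk measures are Lipschitz for the supremum norm, and $J$ maps weakly convergent sequences in $\mathcal F$ to uniformly convergent ones. Hence
$$\Phi(x)+\delta\int(S-\tilde S)\,x$$
has a minimizer $x^*$ on the weakly compact set $\mathcal F$. Clearly $\Phi(x^*)\le V+\delta$. By Lemma 1, every $x\in\mathcal F$ satisfies
$$\max_{\lambda,\tilde\lambda}\Big\{\int K(x-x^*)\,d\lambda-\int\tilde K(x-x^*)\,d\tilde\lambda\Big\}+\delta\int(S-\tilde S)(x-x^*)\ge0,$$
where $\lambda$ and $\tilde\lambda$ range over the probabilities on $[1,\infty]$.

The expression is affine and continuous in $x$ and in $(\lambda,\tilde\lambda)$ separately, and both range over compact convex sets. By the Minimax Theorem (Sion, 1958), one pair $(\lambda,\tilde\lambda)$ works for all $x$. For $p\in(0,1]$, put
$$g(p)=\delta p+\int\min\{1,rp\}\,d\lambda(r),$$
define $\tilde g$ likewise, and let $G=g(S)-\tilde g(\tilde S)$. Then $\int G(x-x^*)\ge0$ on $\mathcal F$. Thus, almost everywhere,
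$$x^*=H\ \text{ on }\{G>0\},\qquad x^*=1\ \text{ on }\{G<0\}.\tag{8}$$
The functions $g$ and $\tilde g$ are positive, concave and strictly increasing, with $g(1)=\tilde g(1)=1+\delta$. The function $G$ is continuous on $[0,1)$.

(ii) *The zeros of $G$ have small turn.* Let $\mathcal Z$ be the set of zeros of $G$ in $(t_*,1-\delta]$. At a zero, $S=1$ if and only if $\tilde S=1$. Hence both are below $1$ on $\mathcal Z$, and they equal $U$ and $\tilde U$ there. For $s<t$ in $\mathcal Z$,
$$g(U(s))-g(U(t))=\tilde g(\tilde U(s))-\tilde g(\tilde U(t)).$$
The $u$-weighted mean of $\ell$ on $[s,t]$ is $(\tilde U(s)-\tilde U(t))/(U(s)-U(t))$. It is therefore a chord slope of $g$ divided by a chord slope of $\tilde g$.

By concavity, both chord slopes are monotone along the successive gaps of a finite set $Z\subset\mathcal Z$. They lie in $[\delta,C/\delta]$, because $U,\tilde U\ge c\delta$ on $\mathcal Z$. Hence the logarithms of the successive means of $\ell$ have total variation at most $C\log(1/\delta)$. These means are bounded and equal $\alpha_0+\alpha_1m_i$. Consequently,
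$$\operatorname{turn}(Z)\le C\log(1/\delta).\tag{9}$$

(iii) *Covering the zeros.* For $1\le j\le k$, divide $[1-2^{1-j},1-2^{-j}]$ into equal cells of length $\varepsilon_j$, where
$$\tfrac12\sqrt{\delta2^{-j}}\le\varepsilon_j\le\sqrt{\delta2^{-j}}.$$
In particular, $\varepsilon_j\ge\delta/2$. Mark the cells meeting $\mathcal Z$, and let $n_j$ be their number. Counting all cells gives $n_j\le4\varepsilon_j/\delta$.

Choosing a point of $\mathcal Z$ in every second marked cell gives an $\varepsilon_j$-separated set. Lemma 8 and (9) then yield
$$n_j\le C\delta^{-2\theta}\varepsilon_j^{-\gamma}.\tag{10}$$
Take the geometric mean of the two bounds, with weights $\gamma/(1+\gamma)$ and $1/(1+\gamma)$. The length $\varepsilon_j$ cancels, and summing over $j$ gives
$$\sum_jn_j\le C\delta^{-\gamma/(1+\gamma)-3\theta}.$$

(iv) *The layered contract.* On $[0,t_*]$, replace $x^*$ by a one-layer contract with the same integral. The kernels of $K$ and $\tilde K$ equal $1$ there, so $\Phi$ does not change.

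Next apply Lemma 4 to the marked cells, intersected with $[t_*,1]$, and to $[1-\delta,1]$. All these intervals satisfy $|I|^2\le\delta(1-\inf I)$. On each of the remaining intervals $G$ has a constant strict sign. By (8), the resulting contract $x'$ has at most $2\sum_jn_j+3$ layers.

Since $\ell$ is Hölder continuous of order $\gamma-\theta$, Lemma 4 and (10) give
$$\Phi(x')-V\le\delta+C\delta\Big(1+\sum_jn_j\,\varepsilon_j^{\gamma-\theta}\Big)\le C\delta^{1-4\theta}.$$
No constant depends on $\delta$, $\varrho$ or $\pi$. Hence $\Gamma_n\le C\delta^{1-4\theta}$ whenever $n\ge C\delta^{-\gamma/(1+\gamma)-3\theta}$. Since $\theta$ is arbitrary, the upper bound follows. □

Proposition 7 covers the exponents in $[1,2]$, and Theorem 9 covers those above $2$.

**Corollary 10.** *Let $\mathbb P_0$ be uniform, $R=1$ and $H=0$. For every $p\in[1,\infty)$ there is a continuous spread $\tilde R$ with $\Gamma_n=n^{-p+o(1)}$. A Brownian spread gives $p=3$ almost surely.*

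**Remark 4.** The lower bounds in Sections 4 and 5 use only Lipschitz distortions. Therefore Theorems 6 and 9, Proposition 7 and Corollary 10 remain true if Definition 1 is restricted to coherent risk measures with $L^2$-continuous robust extensions, as in the framework of Balbás et al. (2015).

## 6. Conclusions

We have quantified how well bang-bang contracts with few layers approach the optimal reinsurance, uniformly over law-invariant convex risk measures. With identical sets of priors, the price of $n$ layers is the solution of an explicit equipartition problem.

With different sets of priors, and under Assumption A, a ratio of spreads which is Hölder continuous of order $\gamma$ places the price between the orders $n^{-1-1/\gamma}$ and $n^{-1-\gamma}$. Both exponents are sharp. The slow rate occurs when the two parties' valuations of successive layers cross many times. The fast rate occurs for fractional Brownian ratios, where no pair of risk attitudes can produce that many well-separated crossings.

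Some questions remain open. The extremal pair in Theorem 2 is convex but need not be coherent, so the exact constant for coherent measures is not determined. We have not identified the lower-order factor in Theorem 9. Premiums with a proportional loading are not translation invariant in our sense and lie outside Definition 1.
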